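\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Undercutting the return premium:\\ a short proof of a theorem of Olszewski and Zhang}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sellers each commit to a first-visit price and a return price, and a buyer who observes these prices chooses where to begin a costless search. \cite{oz} show that a symmetric equilibrium in single prices survives when sellers may discriminate, and that it is the only symmetric pure-strategy equilibrium when valuations are independent and uniform on $[0,1]$. I give a shorter proof. The envelope formula shows that, with uniform valuations, the seller visited first loses no sales by charging a premium on return. Sellers therefore undercut each other's premium as in Bertrand competition. The argument also rules out discrimination in symmetric pure-strategy equilibria when valuations have a nondecreasing density.
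\end{abstract}

\section{Introduction}

A contractor who quotes one price for signing today and a higher price for calling back next week makes it costly to collect a second quote. Such buy-now discounts arise in equilibrium when buyers learn about them only after arriving \citep{az16}. If the terms are announced in advance, however, a buyer can start her search with the seller who treats returning customers better.

\cite{oz} study this competition in a duopoly. Their main result, which concerns zero search cost, has two parts. First, for any distribution of valuations, a symmetric equilibrium of the game with single prices remains an equilibrium when discounts are allowed. Second, for the uniform distribution, the only symmetric equilibrium in pure strategies has both sellers charging $\sqrt2-1$ on every visit. These are their Propositions 3 and 4.

The difficulty lies in the second part. The original proof characterizes the buyer's stopping cutoff and splits into cases according to whether she ever returns. When she does, it shows that the two positions in the search order must be equally profitable, compares two regions of valuation pairs, and signs the difference of their areas using a quadratic equation for the cutoff.

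The proof given here uses one deviation, and computes neither the cutoff nor the demand of the seller visited second. Call the gap between a seller's two prices its \emph{premium}. With uniform valuations, the sales of the seller visited first equal the difference between the payoffs of the highest and the lowest buyer type. The highest type buys at once and the lowest never buys from this seller, so neither cares about the premium. Hence the premium does not affect these sales, and the revenue from it is a prize for being visited first. In a symmetric profile, some seller gets at most half of the prize. That seller does better by lowering its premium and attracting the buyer for sure.

Section \ref{model} describes the model, and Section \ref{single} solves the benchmark with single prices. Section \ref{results} proves both parts of the theorem. Section \ref{convex} extends the absence of discrimination to nondecreasing densities, and Section \ref{conclusion} concludes.

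\subsection{Literature review}

The model and Propositions \ref{existence} and \ref{uniqueness} below are due to \cite{oz}. So are the short argument for existence, which I reproduce, and the observation that a lower return price wins the first visit. What I add is a different route to uniqueness, which compares an undercutting seller's profit with a crude bound on joint profit, and the extension in Section \ref{convex}. None of their results is assumed.

Buy-now discounts that buyers do not observe before visiting are analyzed by \cite{az11,az16}. The idea that search deterrence leaves a seller's demand unchanged under uniform valuations, and raises it under an increasing density, goes back to their work, and I claim no novelty for it. I derive the version needed here from the envelope formula familiar from mechanism design \citep{myerson,ms}.

The benchmark with single prices is a case of \cite{ps}. For search directed by posted prices, which builds on \cite{weitzman}, see \cite{armstrong} and \cite{cdk}.

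\section{Model}\label{model}

Two firms with zero production cost face a buyer who wants at most one unit. Her valuations $v_1,v_2$ of their products are independent draws from a distribution $F$ with support $[0,1]$. She learns $v_i$ by visiting firm $i$. Visits and returns are free.

The firms simultaneously commit to prices $0\le\underline p_i\le\overline p_i$. The buyer observes all four prices and picks a firm $i$ to visit first. There she may buy at $\underline p_i$ or move on to firm $j$. If she moves on, she may buy from $j$ at $\underline p_j$, go back and buy from $i$ at $\overline p_i$, or buy nothing. She may also quit at any time. Her payoff is her valuation minus the price paid, or zero without a purchase. A firm's profit is its expected revenue.

An \emph{equilibrium} is a subgame perfect equilibrium in which firms use pure strategies. It is \emph{symmetric} if both firms post the same pair of prices. The buyer may break ties in any way, possibly favoring one firm. Write $z^+=\max\{z,0\}$.

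\section{Posting single prices}\label{single}

In the \emph{single-price game}, each firm must set $\underline p_i=\overline p_i=p_i$. The buyer then loses nothing by inspecting both products, so she almost surely obtains the largest of $v_1-p_1$, $v_2-p_2$ and $0$.

\begin{claim}\label{benchmark}
If $F$ is uniform, the single-price game has exactly one symmetric equilibrium price, namely $\sqrt2-1$.
\end{claim}

\noindent\textbf{Proof:} At a common price $p\ge1$ profits are zero, while the price $1/2$ would earn $1/4$. So let $p<1$, and put $D=(1-p^2)/2$. Prices above $1$ sell nothing. A firm that posts $p+h\in[0,1]$ against $p$ sells with probability
\[
\E\bigl(1-p-h-(v_j-p)^+\bigr)^+=D-h+\tfrac12(h^+)^2 .
\]
Its gain over posting $p$ is therefore
\[
(D-p)h-h^2+\tfrac12(p+h)(h^+)^2 .
\]
If $D=p$, this is at most $-h^2/2$. If $D\ne p$, a small $h$ with the sign of $D-p$ is feasible and profitable. Finally, $D=p$ means $p=\sqrt2-1$. \qed

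\section{Results for zero search cost}\label{results}

Now let firms post pairs of prices. A rival with a single price offers the buyer a free option to come back, and this makes a firm's own return price irrelevant.

\begin{proposition}\label{existence}
For any $F$, if $p^*$ is a symmetric equilibrium price of the single-price game, then $\underline p_1=\overline p_1=\underline p_2=\overline p_2=p^*$ is an equilibrium of the game with pairs of prices.
\end{proposition}

\noindent\textbf{Proof:} Suppose firm $j$ posts the single price $p^*$ and firm $i$ posts any pair. Let the buyer visit $j$, then visit $i$, and make the purchase she would make in the single-price equilibrium after prices $\underline p_i$ and $p^*$. This plan is optimal, because it yields $\max\{v_i-\underline p_i,\,v_j-p^*,\,0\}$ and no plan yields more at any pair of valuations. Firm $i$ thus earns what the price $\underline p_i$ earns in the single-price game, so it has no profitable deviation.\footnote{If $F$ has no atoms, the choice of plan is immaterial: every optimal plan attains this maximum almost surely, and hence gives the firms the same profits.} \qed

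\begin{proposition}\label{uniqueness}
If $F$ is uniform, then $\underline p_1=\overline p_1=\underline p_2=\overline p_2=\sqrt2-1$ are the unique symmetric equilibrium prices.
\end{proposition}

Intuitively, the first position is always worth half of the largest possible market at the first-visit price, plus all the revenue from the premium. The two firms cannot both earn that much, but either can come close enough by undercutting.

\bigskip

\noindent\textbf{Proof:} By Claim \ref{benchmark} and Proposition \ref{existence}, it remains to rule out that both firms post $(p,p+d)$ with $d>0$. As in Claim \ref{benchmark}, we may assume $p<1$.

Hold both first-visit prices at $p$. Let $x$ and $y$ be the buyer's valuations at the firms she visits first and second, and let $w=(y-p)^+$. If the first firm's premium is $e\ge0$, then after learning $x$ she either buys at once or searches on, and obtains
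\[
u_e(x)=\max\{x-p,\;g_e(x)\},\qquad\text{where}\quad g_e(x)=\E_y\max\{x-p-e,\;w\}.
\]
The second firm's premium plays no role.

\bigskip

\noindent\textbf{Step 1:} \emph{Whatever its premium, the first firm sells with probability $(1-p^2)/2$.}

Let $Q_e(x)$ be the probability that type $x$ buys from the first firm, at once or on return. Type $x'$ can copy the plan of type $x$, so $u_e(x')\ge u_e(x)+(x'-x)Q_e(x)$. Since $u_e$ is Lipschitz, this gives $u_e'=Q_e$ almost everywhere. Since $0\le w\le 1-p$, we have $u_e(1)=1-p$ and $u_e(0)=\E w$. Hence
\[
\int_0^1Q_e(x)\,dx=u_e(1)-u_e(0)=1-p-\frac{(1-p)^2}{2}=\frac{1-p^2}{2}.
\]

\bigskip

\noindent\textbf{Step 2:} \emph{Undercutting is profitable.}

For $e>0$, the buyer returns and pays the premium when\footnote{Ties have probability zero. This is clear for the second comparison in (\ref{return}). For the first, $g_e(x)-(x-p)=\E_y\max\{-e,\,w+p-x\}$ is nonincreasing in $x$, and strictly decreasing wherever it exceeds $-e$, so it has at most one zero.}
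\begin{equation}\label{return}
g_e(x)>x-p\quad\text{and}\quad x-p-e>w .
\end{equation}
Let $R(e)$ be the probability of this event. The event shrinks as $e$ grows, so $R$ is nonincreasing. It contains the event $e+w<x-p<\E w$, so $R(e)>0$ for $e<\E w$. We can therefore pick $e\in(0,d)$ with
\begin{equation}\label{half}
eR(e)>\tfrac12\,dR(d):
\end{equation}
take $e=2d/3$ if $R(d)>0$, and any small $e$ otherwise.

When both firms post $(p,p+d)$, nothing is sold if both valuations are below $p$. Joint profit is thus at most $p(1-p^2)+dR(d)$, and some firm earns at most half of this amount. Let that firm lower its premium to $e$.

The buyer now strictly prefers to visit it first. Indeed, $u_e\ge u_d$ everywhere. For a type $x$ that satisfies (\ref{return}) with positive probability, $g_e(x)$ exceeds both $x-p$ and $g_d(x)$, so $u_e(x)>u_d(x)$. Such types have positive probability, because $R(e)>0$. By Step 1 and (\ref{half}), the deviating firm earns
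\[
p\,\frac{1-p^2}{2}+eR(e)\;>\;\frac{p(1-p^2)+dR(d)}{2},
\]
which is more than it earned before. \qed

\section{Results for nondecreasing densities}\label{convex}

Step 2 needs only a lower bound on the sales of the first firm, and the envelope formula supplies that bound for a wider class of distributions.

\begin{proposition}\label{extension}
If $F$ has support $[0,1]$ and a nondecreasing density $f$, then no symmetric equilibrium has $\underline p<\overline p$.
\end{proposition}

\noindent\textbf{Proof:} Again we may assume $p=\underline p<1$, since otherwise profits are zero and the single price $1/2$ earns a positive profit. Keep the notation above. The identities $u_e'=Q_e$ and $u_e(1)=1-p$ do not depend on $F$. Since $u_e\le u_0$, for every $a\in[0,1]$,
\[
\int_a^1Q_e(x)\,dx=1-p-u_e(a)\;\ge\;1-p-u_0(a)=\int_a^1Q_0(x)\,dx .
\]
Now $f(x)=\int_0^\infty\mathbf 1\{f(x)>t\}\,dt$, and each set $\{f>t\}$ is empty or an interval ending at $1$. Integrating over $t$ gives
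\[
\int_0^1Q_e(x)f(x)\,dx\;\ge\;\int_0^1Q_0(x)f(x)\,dx=\frac{1-F(p)^2}{2},
\]
where the equality holds because, without a premium, the firms split the market evenly. Apart from this bound, Step 2 uses only that $F$ has full support and no atoms. It therefore applies with $F(p)^2$ in place of $p^2$. \qed

\bigskip

\noindent\textbf{Remark.} By Propositions \ref{existence} and \ref{extension}, for these distributions the game with pairs of prices and the single-price game have the same symmetric equilibrium prices. I do not claim that the latter game has an equilibrium for every such $F$.

\section{Conclusion}\label{conclusion}

With free search and a nondecreasing density of valuations, a return premium costs the seller visited first no sales. Its proceeds go to whichever seller the buyer visits first, so no positive premium survives in a symmetric pure-strategy equilibrium. For uniform valuations, this observation and an elementary calculation with single prices give the theorem of \cite{oz}. The argument does not address positive search costs, or uniqueness under densities that decrease somewhere, where a premium may reduce the first seller's sales.

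\end{document}
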